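# Adaptation Time of MDUMIQE for Many Quantiles in Dynamically Varying Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** MDUMIQE, the incremental estimator of Hammer, Yazidi and Rue, keeps $K$ quantile estimates in order by making each step proportional to the distance to the nearest neighbouring estimate. We ask how many samples it needs to adapt to a change when $K$ is large. The spacing of the estimates suggests order $K$.

We show that the answer is $K^{3/2}$, up to logarithmic factors. For every fixed value of the tuning parameter, a downward shift of the stream can leave a constant error for $K^{3/2}/\log^6K$ samples. For small fixed values, any prescribed accuracy is restored within $O(K^{3/2}\log^2K)$ samples. In the same sense, the fastest drift that can be tracked is $K^{-3/2}$ per sample. The extra factor $\sqrt K$ comes from samples that fall between neighbouring estimates and slow them down.

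## 1 Introduction

This paper is about tracking a whole distribution by tracking many of its quantiles. Such a description is useful in network monitoring and probabilistic forecasting, and it becomes finer as the number $K$ of quantiles grows. Two questions then arise for any tracker.

1. After a sudden change in the stream, how many samples pass before the estimates are accurate again?
2. How fast can the distribution drift before the estimates lose it?

We answer both for MDUMIQE [1]. As an example, suppose that the estimates are exact and that all later samples are multiplied by a constant smaller than one. In one step an estimate cannot pass the previous position of its neighbour, and neighbours are about $1/K$ apart. Recovery therefore takes at least order $K$ samples. If the spacing stayed regular, one would expect this many to suffice. We show that they do not.

Incremental estimators of a single quantile, such as DUMIQE [2], can be run side by side. Their speed is then independent of $K$, but they may cross. MDUMIQE prevents crossing by shortening the steps. The convergence theorem stated in [1] concerns a static stream, fixed $K$ and a vanishing tuning parameter. The experiments there show a loss of accuracy for closely spaced quantiles in rapidly changing streams, which is attributed to the monotone property. The same observation motivated the ShiftQ and CondQ algorithms [3]. Another family of methods keeps unconstrained hidden iterates and projects them. For that family, coverage bounds and their dependence on $K$ are known [4, 5]. We know of no published analysis of how the adaptation time of MDUMIQE depends on $K$.

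The mechanism we find resembles platoon formation in one-lane traffic [6, 7]. Grigorescu, Kang and Seppäläinen [8] quantify such a slowdown by finding the slowest particle in a window, and we borrow this idea. The minimum principle that we use for gaps is familiar from follow-the-leader models [9]. In [6–8] each particle has a fixed intrinsic speed. Here the samples create and modify the speeds, and the particles move in both directions, so those results do not apply.

We prove a lower and an upper bound on the adaptation time, both with exponent $3/2$. They concern the multiplicative algorithm exactly as defined in [1], with a constant tuning parameter.

## 2 Tracking of many quantiles

The samples $X_0,X_1,\dots$ are independent and positive, and $X_n$ has distribution function $F_n$. We assume throughout that $\log X_n$ has a density $f_n\le B$, where $B\ge1$ is a constant. The probabilities are equally spaced:
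$$\Delta=\frac1{K+1},\qquad q_k=k\Delta,\qquad p_k=1-q_k,\qquad k=1,\dots,K.$$

Write $y_k=\widehat Q_n(q_k)$ for the estimates, and use a prime for values at time $n+1$. The initial estimates are positive and strictly increasing. Define the *gaps* $g_k$ and the step sizes $h_k$ by
$$g_k=\frac{y_{k+1}-y_k}{p_{k+1}y_{k+1}+q_ky_k},\qquad h_k=\min(g_{k-1},g_k),\qquad g_0=g_K=\infty. \tag{1}$$
Thus $h_k$ is the function $H$ of [1]. With tuning parameter $\beta\in(0,1)$, the MDUMIQE update is
$$y_k'=(1+a_kh_k)\,y_k,\qquad a_k=\beta(q_k-\chi_k),\qquad \chi_k=\mathbf 1\{X_n\le y_k\}. \tag{2}$$
Gap $k$ is *hit* if $y_k<X_n\le y_{k+1}$. We measure the error by
$$\mathcal E_n=\max_k\big|F_n(\widehat Q_n(q_k))-q_k\big|.$$

### 2.1 Adaptation time of MDUMIQE

We first explain the exponent heuristically. Suppose that a gap is smaller than both adjacent gaps. Both of its endpoints then use it as their step size. A hit shrinks it by a factor of about $1-\beta$, and any other sample expands it by a factor of about $1+\beta\Delta$. Estimates that catch up with this slow pair queue behind it and take on its gap size, so they form a platoon.

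A platoon of $b$ estimates with gaps $g$ is hit at rate $bg$. Hits balance expansion when $bg\approx1/K$. Its speed therefore changes over about $K$ steps, in which it travels a distance $gK$. Platoons merge and split in balance when this equals the distance $b/K$ between them. The two relations give $b\approx\sqrt K$ and $g\approx K^{-3/2}$.

The following theorems establish this speed. All limits are as $K\to\infty$.

**Theorem 1.** *Fix $\beta\in(0,1)$ and put $y^*=\widehat Q_0(q_1)$. Suppose that the initial gaps satisfy $g_1\le\dots\le g_{K-1}\le B/K$, and that $f_n\ge1/B$ on $[\log y^*-1/B,\ \log y^*+1/B]$ for all $n$. Then, with probability $1-O(1/\log K)$,*
$$\widehat Q_n(q_k)\ge e^{-1/\log K}\,y^*\qquad\text{for all } n\le\frac{K^{3/2}}{\log^6K}\ \text{ and all } q_k\ge\frac1{\log^2K}.$$
*In particular, $\mathcal E_n\ge F_n(y^*)-o(1)$ at all these times.*

**Theorem 2.** *Suppose that the samples and the initial estimates lie in $[e^{-B},e^B]$, and that all initial gaps are at least $K^{-4}$. For every $\varepsilon\in(0,1)$ there is $\beta_0=\beta_0(\varepsilon,B)>0$ such that, for each fixed $\beta\le\beta_0$, the following holds for some $c=c(\beta,\varepsilon,B)>0$. If*
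$$\sup_x|F_{n+1}(x)-F_n(x)|\le\delta_K:=\frac{c}{K^{3/2}\log^2K}\qquad\text{for all }n,$$
*then, with probability $1-O(1/K)$,*
$$\mathcal E_n\le\varepsilon+(\mathcal E_0-n\delta_K)_+\qquad\text{for all }n\le K^2.$$

The proofs are in Appendices B and C, after some identities in Appendix A. We add three remarks.

*Remark 1:* Theorem 1 covers the value $\beta=0.5$ recommended in [1]. It also allows $F_n$ to vary arbitrarily within the density bounds.

*Remark 2:* Theorem 2 covers changes in either direction, while Theorem 1 concerns estimates that must move down. The multiplicative rule is not symmetric, and Lemma 2 below uses the sign of this asymmetry. A lower bound for one direction is enough to determine the worst-case adaptation time.

*Remark 3:* The constants depend on $\beta$. Neither theorem covers a tuning parameter that tends to $0$ or $1$ as $K$ grows.

## 3 Examples

We apply the theorems to two synthetic streams. Let $X_n=\exp(U_n-\mu_n)$, where the $U_n$ are uniform on $[0,1]$. Start from $\widehat Q_0(q_k)=e^{q_k}$, which are the exact quantiles when $\mu_n=0$. The initial gaps $(e^\Delta-1)/(p_{k+1}e^\Delta+q_k)$ increase with $k$ and are of order $1/K$. Fix $\varepsilon<1/4$. The statements below hold with probability tending to one.

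- **A sudden change.** Let $\mu_n=1/2$ for all $n$, so that $\mathcal E_0=1/2$. For every $\beta$, the error is still at least $1/2-o(1)$ after $K^{3/2}/\log^6K$ samples. For $\beta\le\beta_0$, it is at most $\varepsilon$ after $O(K^{3/2}\log^2K)$ samples.

- **A steady drift.** Let $\mu_n=\min(\varepsilon+\delta n,1/2)$, so that $\mathcal E_0=\varepsilon$. If $\delta\ge K^{-3/2}\log^6K$, the error reaches $1/2-o(1)$ for every $\beta$. If $\delta\le\delta_K$ and $\beta\le\beta_0$, it stays at most $2\varepsilon$ up to time $K^2$.

In the first stream, the estimate of the 1% quantile stays above the true 49% quantile for $K^{3/2}/\log^6K$ samples.

## 4 Closing remarks

We have shown that, for small fixed $\beta$, the worst-case adaptation time of MDUMIQE is $K^{3/2}$ and its largest trackable drift is $K^{-3/2}$, up to logarithmic factors. No larger fixed $\beta$ improves the exponent. Keeping each estimate between its neighbours directly accounts for only a factor $K$.

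It remains open to remove the logarithms, to extend Theorem 2 to all $\beta$, and to prove the lower bound for upward shifts.

## Appendix A. One-step identities

Throughout, $K$ is large, $c$ and $C$ denote positive constants independent of $K$ and $n$, and all error terms are uniform. Expectations of primed quantities are conditional on the past. Put $z_k=\log y_k$.

For $g=g_k$, write $q=q_k$ and $p=p_{k+1}$, so that $p+q=1-\Delta$. By (1),
$$y_{k+1}/y_k=(1+qg)/(1-pg),$$
and in particular $g_k<1/p_{k+1}$. Substituting (2) gives $g_k'=\Gamma_k(g_k,a_kh_k,a_{k+1}h_{k+1})$, where
$$\Gamma_k(g,t_0,t_1)=g+\frac{(t_1-t_0)(1+qg)(1-pg)}{1-\Delta+pt_1(1+qg)+qt_0(1-pg)}. \tag{3}$$

Since $h_k,h_{k+1}\le g_k$, the ratio $y_{k+1}'/y_k'$ is at least its value for $t_0=\beta qg$ and $t_1=-\beta pg$. For these values, (3) equals $(1-\beta)g/[1-\beta+\beta(1+qg)(1-pg)]$. Hence
$$g_k'\ge(1-\beta)\,g_k/(1+g_k). \tag{4}$$
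The estimates thus stay strictly ordered. They stay positive because $\beta p_1h_1<\beta p_1/p_2<1$.

Call a gap *small* if $g_k\le K^{-1/2}$. For a small gap,
$$z_{k+1}-z_k=g_k\big(1+O(g_k+\Delta)\big),\qquad g_k'=g_k+c_k(a_{k+1}h_{k+1}-a_kh_k), \tag{5}$$
where $c_k=1+o(1)$. Such a gap is hit with probability at most $2Bg_k$.

If it is not hit, then $a_k$ and $a_{k+1}=a_k+\beta\Delta$ have the same sign. If also $g_{k-1},g_k,g_{k+1}\ge u$, then $a_{k+1}h_{k+1}-a_kh_k\ge\beta\Delta u-\beta(g_k-u)$. This gives the minimum principle for a small gap that is not hit:
$$g_{k-1},g_k,g_{k+1}\ge u\quad\Longrightarrow\quad g_k'\ge(1+\beta\Delta/2)\,u. \tag{6}$$

## Appendix B. Proof of Theorem 1

We follow a locally minimal gap among the lowest estimates. All higher estimates are blocked by it, so it suffices to show that it hardly moves.

By rescaling, assume $y^*=1$. Put $v=F_n(1)\ge B^{-2}$ and
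$$L=\log K,\quad s=L^{-2},\quad \eta=L^{-1},\quad m=\lfloor sK\rfloor,\quad b=\lfloor\sqrt m\rfloor,\quad T=\lfloor K^{3/2}L^{-6}\rfloor.$$
For $k\le m$ we have $q_k\le s$ and $h_k\le2$.

### B.1 The block and the witness

The index range $[m/4,m/2]$ contains at least $cm/b$ disjoint blocks of gaps $\{r-b,\dots,r\}$. Let $\pi_n$ be the conditional probability that $X_n$ hits a given block. These probabilities sum to at most one over the blocks. We can therefore fix a block with
$$\sum_{n<T}\mathbb E\pi_n\le CTb/m. \tag{7}$$
Put $I=\{r-b+1,\dots,r\}$ and $\sigma=z_{r+1}-z_{r-b}$.

Call $i\le r$ *admissible* if $g_i\le g_l$ for all $l$ with $i-1\le l\le r$. Define
$$w(i)=-z_i+(i+m)g_i.$$
We maintain an admissible index $j$, the *witness*, and write $G=g_j$ and $W=w(j)$. Initially $j=1$. After each step, the new witness minimizes $w'(i)$ among the indices $i$ that are admissible at the new time and satisfy $g_i'\le g_j'$. Lemma 1 shows that such indices exist.

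Put $N=\lceil6B^2L\rceil$, $R=r+N+2$ and $\Lambda=4/(1-\beta)$. Let $\nu$ be the number of consecutive immediately preceding steps with $\chi_R=0$. Let $\tau$ be the minimum of $T$ and the first time at which one of the following holds:

- (i) $W\ge\eta$;
- (ii) $z_{r+1}\ge\eta$;
- (iii) $\nu>N$;
- (iv) the last sample hit one of the gaps $r+1,\dots,R$, and that gap was at most $\Lambda G$ when it was hit.

Before $\tau$ we have
$$-\eta<z_j\le z_{r+1}<\eta,\qquad G\le2\eta/m.$$
In particular $m(G+\Delta)=o(1)$ and $F_n(y_{r+1})=v+o(1)$. Also $g_j'\le(1+2\Delta)G$, by (5), since $h_j=G$ and $h_{j+1}\le G$.

**Lemma 1.** *For a step taken before $\tau$, if $l\le r$ and $g_l'\le g_j'$, then $W'\le w'(l)+o(g_l')$.*

*Proof.* Let $i$ minimize $g'$ on $[l,r]$. The gaps between $l$ and $i$ are at least $g_i'$. By (5),
$$w'(i)\le w'(l)+O\big(m(g_l'+\Delta)g_l'\big).$$
Now decrease $i$ as long as $g_{i-1}'<g_i'$. The gaps crossed are at most the starting value of $g_i'$, so $w'$ increases in total by at most another error of the same order. The final index is admissible. ∎

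Taking $l=j$ gives
$$W'\le W+\omega,\qquad \omega=\beta\chi_{r+1}G+o(G), \tag{8}$$
where the $o(G)$ term can be taken nonnegative and independent of $X_n$.

### B.2 Smaller gaps do not reach the block from above

**Lemma 2.** *Before $\tau$, $g_{r+1}\ge G$.*

*Proof.* Put $D_i=(G-g_i)_+$ and $\theta_\nu=4\nu s$. Note that $\theta_\nu=o(1)$ for $\nu\le N+1$. We prove by induction on time that, for $r<i<R$,
$$D_i\le\theta_\nu D_{i+1},\qquad\text{and}\qquad D_i=0\ \text{ if } i<R-\nu. \tag{9}$$
This implies the lemma. It holds initially because the gaps are nondecreasing, and it is preserved if $G$ is lowered. Also $D_r=0$ by admissibility.

Consider a step that does not trigger (iv). Let
$$\gamma_i(\chi)=\Gamma_i\big(G,\ \beta(q_i-\chi)G,\ \beta(q_{i+1}-\chi)G\big).$$
With $q=q_i$ and $p=1-\Delta-q$, formula (3) gives
$$\gamma_i(\chi)=G+\frac{\beta\Delta G\,(1+qG)(1-pG)}{(1-\Delta)(1+\beta G(q-\chi))+\beta\Delta Gp(1+qG)}.$$
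The fraction increases with $\chi$, and its logarithmic derivative in $q$ is $(2-\beta+o(1))G$. Therefore
$$\gamma_{i+1}(\chi)-\gamma_i(\chi)=(2-\beta+o(1))\,\beta\Delta^2G^2>0. \tag{10}$$

Put $G^+=\gamma_r(\chi_{r+1})$. By admissibility and (9), $h_j=h_{j+1}=G$. So $g_j'=\gamma_j(\chi_j)$ if gap $j$ is not hit, and $g_j'<G$ if it is. In both cases $G'\le g_j'\le G^+$. It thus suffices to prove (9) for $D_i^+=(G^+-g_i')_+$.

For $i>r$, put $x_i=\gamma_i(\chi_i)-G^+$. By (10), $x_i\ge0$, and $x_{i+1}\le3x_i$ whenever $\chi_i=\chi_{i+1}$.

If $g_i>\Lambda G$, then $D_i^+=0$ by (4). Otherwise, for $r<i\le R$, gap $i$ is not hit, and the mean value theorem applied to (3) gives
$$g_i'-G^+=x_i+(1+O(G))(g_i-G)+(1+o(1))a_{i+1}(h_{i+1}-G)-(1+o(1))a_i(h_i-G). \tag{11}$$

Fix $r<i<R$ with $g_i\le\Lambda G$. If $D_{i+1}=0$, then $D_i=D_{i-1}=0$. Both $h_i-G$ and $h_{i+1}-G$ then lie in $[0,g_i-G]$, and (11) gives $D_i^+=0$.

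Suppose that $D_{i+1}>0$. By (9), the gaps $i+1,\dots,R$ are all below $G$. None of the gaps $i,\dots,R$ is hit, so $\chi_i=\chi_{i+1}=\chi_R$. Moreover $h_{i+1}=G-D_{i+1}$ and $h_i\ge G-D_i$.

If $\chi_R=1$, the right side of (11) is at least $(\beta-o(1))D_{i+1}-3D_i\ge0$. So $D_i^+=0$, as required for $\nu'=0$.

If $\chi_R=0$, the coefficients $a_i,a_{i+1},a_{i+2}$ lie in $[0,s]$. Applying (11) to $i$ and to $i+1$ gives
$$D_i^+\le\big((1+O(G))D_i+2sD_{i+1}-x_i\big)_+,\qquad D_{i+1}^+\ge(1-3s)D_{i+1}-x_{i+1}.$$
We have $\theta_{\nu+1}(1-3s)\ge(1+O(G))\theta_\nu+2s$ and $\theta_{\nu+1}x_{i+1}\le x_i$. Hence $D_i^+\le\theta_{\nu+1}D_{i+1}^+$.

Finally, if $i<R-\nu-1$, then $D_{i+1}=0$ and so $D_i^+=0$. This completes the induction. ∎

### B.3 A drift inequality

Put $\kappa=1/(8B^2s)$, so that $\kappa G=o(1)$. For $i\le r+1$, define $\varphi_i(h)=\mathbb Ee^{\kappa a_ih}$. This function is convex, $\varphi_i(0)=1$, and $\mathbb E(y_i'/y_i)^\kappa\le\varphi_i(h_i)$. If $F_n(y_i)\ge v/2$, then
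$$\varphi_i(2)\le o(1)+(1-v/2)e^{1/(4B^2)}\le1-c, \tag{12}$$
and so $\varphi_i\le1$ on $[0,2]$.

In particular $y_{r+1}^\kappa$ is a supermartingale up to $\tau$. Initially $z_{r+1}\le Cs$, so the maximal inequality gives
$$\mathbb E\max_{n\le\tau}(z_{r+1})_+\le Cs. \tag{13}$$

Define
$$S=\frac1b\sum_{i\in I}e^{\kappa(W+z_i)},\qquad V=W+\frac{144}{\beta\kappa}\log(1+S).$$
Initially $V\le Cs$.

**Lemma 3.** *Before $\tau$,*
$$\mathbb EV'-V\le-cG+\frac C{bm}+\frac{CL}m\pi_n.$$

*Proof.* Let $\widetilde S=b^{-1}\sum_{i\in I}e^{\kappa(W+\omega+z_i')}$. By (8) and concavity,
$$\mathbb E\log(1+S')-\log(1+S)\le\frac{\mathbb E\widetilde S-S}{1+S}. \tag{14}$$
An index with $F_n(y_i)<v/2$ has $z_i\le-c$, so its term in $\widetilde S$ is at most $e^{-cL^2}$. For the other indices use (12). This gives $\mathbb E\widetilde S\le e^{2\kappa G}S+K^{-5}$, and hence
$$\mathbb EV'-V\le\mathbb EW'-W+CG+K^{-4}. \tag{15}$$
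Put $\delta=\beta/50$. We distinguish three cases.

*Case 1: the block is wide, $\sigma\ge\delta\min(mG,s)$.* The lower density bound and $mG\le2\eta$ give
$$\pi_n\ge\min(\sigma,\eta)/B\ge c\,mG/L.$$
The claim follows from (8) and (15).

In the remaining cases $\sigma<\delta\min(mG,s)$. Then $F_n(y_i)=v+o(1)$ throughout the block, and every gap $l$ of the block satisfies
$$g_l\ge(1-2\delta)G. \tag{16}$$
For $l\ge j$ this follows from admissibility. If $l<j$ and $g_l<G$, Lemma 1 applied to the previous step gives
$$W\le w(l)+o(G)\le-z_j+\sigma+(j+m)g_l+o(G).$$
So $m(G-g_l)\le\sigma+o(G)$, which proves (16). With Lemma 2, we get $h_i\ge(1-2\delta)G$ for $r-b<i\le r+1$.

*Case 2: at least half of the $i\in I$ have $h_i\ge(1+\beta/4)G$.* If $h_i\ge\lambda G$ for a constant $\lambda>0$, convexity and (12) give
$$\varphi_i(h_i)\le\max\{\varphi_i(\lambda G),\varphi_i(2)\}\le1-\kappa\beta vG(\lambda+o(1)).$$
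The factor $e^{\kappa a_ih_i}$ is bounded, and it is at most $1$ when $\chi_i=1$. Also $\mathbb P(\chi_i\ne\chi_{r+1})=o(1)$. Therefore
$$\mathbb Ee^{\kappa(\omega+z_i'-z_i)}\le1+\kappa\beta vG(1-\lambda+o(1)).$$
Use $\lambda=1+\beta/4$ for the indices in the stated half, and $\lambda=1-2\delta$ for the rest.

The terms of $S$ differ by factors at most $e^{\kappa\sigma}\le2$, so the stated half carries at least a third of $S$. Also $S\ge1/2$, because $W+z_i\ge-\sigma$. Hence
$$\frac{\mathbb E\widetilde S-S}{1+S}\le\frac{S}{1+S}\,\kappa\beta vG\Big(2\delta-\frac\beta{12}+o(1)\Big)\le-\frac{\kappa\beta^2vG}{72}.$$
By (8) and (14), $\mathbb EV'-V\le-(1-o(1))\beta vG$.

*Case 3: otherwise.* At least $b/4$ gaps $l$ of the block have $g_l\le(1+\beta/4)G$. By (16), each is hit with probability at least $cG$. After such a hit, (5) gives $g_l'\le(1-\beta/2)G$, and we have $z_l'\ge z_l$. Also $g_l'\le g_j'$, since either $l=j$ or $g_j'\ge G$.

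Furthermore,
$$-z_l+(l+m)G\le W+\sigma+o(G).$$
For $l\ge j$ this follows from admissibility and (5). For $l<j$ it follows from $z_j-z_l\le\sigma$. Lemma 1 now gives $W'\le W-\beta mG/4$ after the hit. By (8) and (15),
$$\mathbb EV'-V\le CG-c\,bmG^2+K^{-4}\le-G+\frac C{bm}.$$
This proves the lemma. ∎

### B.4 Conclusion

Sum Lemma 3 up to $\tau$ and use (7):
$$\mathbb EV_\tau+c\,\mathbb E\sum_{n<\tau}G_n\le Cs+CT\Big(\frac1{bm}+\frac{Lb}{m^2}\Big)\le Cs.$$
Since $V\ge W\ge-z_{r+1}$, inequality (13) gives
$$\mathbb E(W_\tau)_++\mathbb E\sum_{n<\tau}G_n\le Cs.$$

We can now bound the probability of stopping for each of the four reasons. For (i) and (ii) it is at most $Cs/\eta=C/L$, by Markov's inequality. For (iii) it is at most $T(1-1/(2B^2))^N\le1/K$. For (iv) it is at most $CN\,\mathbb E\sum_{n<\tau}G_n\le C/L$.

Outside these events, $z_k\ge z_j\ge-W>-\eta$ for all $k\ge m$ and $n\le T$. This proves Theorem 1. ∎

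## Appendix C. Proof of Theorem 2

We show that a lower barrier for the estimates advances by order $K^{-1/2}$ in each round of order $K\log^2K$ steps. The notation introduced in Appendix B is not used here.

### C.1 Preliminaries

Assume $\beta\le1/8$. An estimate moves down only if it is at least $e^{-B}$, and then by a factor at least $1/2$. It moves up only if it is below $e^B$, and then $h_k\le4e^{2B}$. Hence $|z_k|\le B_1-1$ at all times, where $B_1$ depends only on $B$. For small $\beta$ it follows that
$$g_k\le C(z_{k+1}-z_k),\qquad z_k'-z_k=h_k\big(a_k+O(\beta^2)\big), \tag{17}$$
with constants depending only on $B$.

From now on we use only (4)–(6), (17), and the bounds on $z_k$ and $f_n$. These keep their form when $z$ is replaced by $-z$ and the indices are reversed. It therefore suffices to bound $q_k-F_n(y_k)$ from above.

By (4) and (6), all gaps stay at least $K^{-4}$ until a gap of size at most $2K^{-4}$ is hit. Such a hit occurs by time $K^2$ with probability $O(1/K)$. We stop the process if it does.

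Put
$$b=\lfloor K^{1/4}\rfloor,\qquad d=c_0/\sqrt K,\qquad T_1=2\lceil6\log K/(\beta\Delta)\rceil,$$
where $c_0$ is a small constant chosen below. A *trial* consists of $T_1$ steps. A *round* consists of $\lceil10\log K\rceil$ trials, and its length is denoted by $T_2$.

Let $F$ be the distribution function at the start of a round, and put
$$\varepsilon_1=\frac{\varepsilon}{8B_1},\qquad \Phi(z)=F(e^z)+\varepsilon_1(z+B_1).$$
Choose the constant in $\delta_K$ so that $T_2\delta_K\le\varepsilon_1d/4$. For $\xi\in[\varepsilon/2,1]$, define the barrier $\ell_k=\Phi^{-1}(q_k-\xi)$. It satisfies $c/K\le\ell_{k+1}-\ell_k\le C/K$.

**Lemma 4.** *Suppose that $z_k\ge\ell_k$ for all $k$ at the start of a round. Except with conditional probability $O(K^{-2})$, either the process is stopped, or $z_k\ge\ell_k-d$ throughout the round and $z_k\ge\ell_k+d/2$ at its end, for all $k$.*

This lemma implies the theorem. Start with $\xi=\max(\mathcal E_0,\varepsilon/2)$. Each round raises the lower bound on $\Phi(z_k)$ by $\varepsilon_1d/2$, while $\Phi$ itself changes by at most $\varepsilon_1d/4$. So the hypothesis holds in the next round with $\xi$ replaced by $\max(\xi-T_2\delta_K,\varepsilon/2)$. During a round,
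$$q_k-F_n(y_k)\le\xi+\varepsilon/4+o(1).$$
There are fewer than $K$ rounds before time $K^2$, and a union bound gives Theorem 2.

### C.2 Proof of Lemma 4

Indices with $\ell_k\le-B_1+1/2$ satisfy the conclusion automatically. Fix any other index $k$. Then $q_k\ge\varepsilon/2$, so $k>3b$, and
$$\mathbb Ea_i\ge\beta\varepsilon/4\qquad\text{if } i\ge k-3b\ \text{ and }\ z_i\le\ell_k+\varepsilon/(8B). \tag{18}$$

Let $\tau$ be the first time at which some $z_i<\ell_i-d$, or the end of the round or of the process if that is earlier. Before $\tau$, we have $z_i\ge\ell_k-3d/2$ for all $i\ge k-3b$. Put
$$\phi(z)=\Big(\frac d{z-\ell_k+3d}\Big)^{10}.$$
For $I=I_1=(k-2b,k-b]$ or $I=I_2=(k-b,k]$, define
$$Y=\sum_{i\in I}\phi(z_i),\qquad A=\sum_{i\in I}|\dot\phi(z_i)|\,h_i,$$
where $\dot\phi$ is the derivative of $\phi$.

By (17), $h_i\le C(z_i-\ell_k+3d)$, so
$$\phi(z_i')-\phi(z_i)=-|\dot\phi(z_i)|\,h_i\big(a_i+O(\beta^2)\big).$$
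By (17) and convexity, $A\le C\sum_{i\in I}(\phi(z_{i-1})-\phi(z_i))\le C$. The indices not covered by (18) contribute at most $Cbd^{10}\le K^{-4}$ to $A$. For small $\beta_0$, therefore,
$$|Y'-Y|\le C\beta A,\qquad \mathbb EY'-Y\le-\beta\varepsilon A/8+K^{-4}.$$
For a small constant $\lambda>0$ this gives
$$\mathbb E\exp\{\lambda(Y'-Y+\beta\varepsilon A/16)\}\le1+K^{-4}.$$
Apply Markov's inequality and a union bound. Except with probability $O(K^{-2})$, for all $k$, both sets $I$, and all times $n_1\le n_2\le\tau$ in the round,
$$Y(n_2)-Y(n_1)+\frac{\beta\varepsilon}{16}\sum_{n_1\le n<n_2}A(n)\le C\log K. \tag{19}$$

For $I_2$, the ordering of the estimates and (19) give
$$\phi(z_k(n_2))\le Y(n_2)/b\le\phi(z_{k-b}(n_1))+o(1).$$
Taking $n_1$ to be the start of the round shows that $z_k\ge\ell_k-o(d)$ up to and including $\tau$. Thus no estimate falls below $\ell_k-d$. The same inequality shows that once $z_{k-b}\ge\ell_k+d$, we have $z_k\ge\ell_k+d/2$ for the rest of the round.

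Let $\tau_k$ be the minimum of $\tau$ and the first time at which $z_{k-b}\ge\ell_k+d$. It remains to show that $\tau_k$ occurs before the round ends. Put $G_*=C_1d/T_1$. Call a trial *successful* if $\tau_k$ occurs before its end, or if $h_i\ge G_*/2$ for all $i\in I_1$ throughout its second half.

Before $\tau_k$ we have $|\dot\phi(z_i)|\ge c/d$ on $I_1$. A successful trial that $\tau_k$ does not interrupt therefore has $\sum A\ge cC_1b$. On the other hand, (19) and $Y\le b$ give $\sum A\le Cb$. We choose $C_1$, independently of $c_0$, so large that these bounds are incompatible.

Given (19), one successful trial thus suffices. By the next lemma, all trials of the round fail with probability at most $K^{-6}$. A union bound over $k$ proves Lemma 4. ∎

### C.3 The gaps regrow

**Lemma 5.** *If $c_0$ and $\beta_0$ are small enough, each trial is successful with conditional probability at least $1/2$.*

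*Proof.* Count time from the start of the trial, and renumber the indices so that $k-3b+1$ becomes $1$. The barrier value $\ell_k$ keeps its meaning. Put
$$G_n=\min\{K^{-4}(1+\beta\Delta/2)^n,\ G_*\},\qquad x_i=g_i/G_n,\qquad Z_n=\ell_k+d+10G_*(T_1-n).$$
Initially all $x_i\ge1$, and $G_n=G_*$ in the second half of the trial.

Call a sample *bad* if it hits a gap $i\ge1$ with $g_i\le4G_*$ and $z_i\le Z_0$. Before $\tau$, the barrier leaves at most $C(1+C_1)Kd$ indices $i\ge1$ with $z_i\le Z_0$. The probability of a bad sample in the trial before $\tau$ is therefore at most
$$C(1+C_1)Kd\,G_*T_1=C(1+C_1)C_1c_0^2,$$
which is at most $1/4$ for small $c_0$. From now on we work before $\tau_k$ and before any bad sample.

**Gaps beyond $b$.** Let $u$ be the minimum of $1$ and all values of $x_b$ so far. We claim that
$$x_i\ge u\qquad\text{for all } i\ge b\text{ with } z_i\le Z_n. \tag{20}$$
This holds initially, and it always holds for $i=b$. Suppose that $i>b$ and $z_i'\le Z_{n+1}$. If $g_i>4G_*$, then $x_i'\ge1$ by (4). Otherwise $z_{i+1}\le Z_n$, gap $i$ is not hit, and (6) gives $x_i'\ge u$. This proves (20).

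Before $\tau_k$, (20) applies to all the gaps $b,\dots,2b$, and these determine the step sizes in $I_1$. It therefore suffices to show that $u\ge1/2$ throughout, except with probability $o(1)$.

**A potential for the gaps $1,\dots,b$.** Put $u_{b+1}=u$ and $u_i=\min(x_i,u_{i+1})$ for $1\le i\le b$. Let $\kappa=128/\varepsilon$, and let $\zeta\in(0,1)$ be an auxiliary variable with $\mathbb P(\zeta\le t)=t^\kappa$. Define
$$M(l,x,r)=\mathbb E_\zeta\min\{r,\ \zeta x+(1-\zeta)l\}.$$
This function is nondecreasing in each argument. It is $1/\kappa$-Lipschitz in $l$ and $1$-Lipschitz in $r$. For $l<\min(x,r)$, writing $t=\min\{1,(r-l)/(x-l)\}$, we have
$$\partial_xM=\frac\kappa{\kappa+1}\,t^{\kappa+1},\qquad r-M\le(r-l)\,t^\kappa. \tag{21}$$
Put
$$M_i=M(u_{i-1},x_i,u_{i+1})\le u_i,\qquad \Psi=\sum_{i=2}^b2^i(1-M_i).$$
Initially $\Psi=0$, and always $\Psi\ge2^b(1-u)$.

**Lower bounds for one step.** For $2\le i\le b$ we define a lower bound $\tilde x_i\le x_i'$ and a number $\alpha_i\ge0$. By (20), $\min(x_i,x_{i+1})\ge u_i$.

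If $u_{i-1}=u_i$, put $\tilde x_i=u_i$ and $\alpha_i=0$. This is a lower bound by (4) and (6).

If $u_{i-1}<u_i$, then $x_{i-1}=u_{i-1}$. Put
$$V_i=\min(x_i,x_{i+1})-u_{i-1},\qquad \alpha_i=V_i\,\mathbf 1\{x_i-u_i\le2\beta V_i\}.$$
Call the step *regular* if $x_i\le K^{1/4}$ and gap $i$ is not hit. In that case (5) gives the lower bound
$$\tilde x_i=u_i+(x_i-u_i+c_ia_iV_i)\,G_n/G_{n+1}. \tag{22}$$
In an irregular step we have $x_i>4$, $\alpha_i=0$ and $x_i'\ge1$, and we put $\tilde x_i=x_i'$.

In all cases $\tilde x_i\ge u_i-2\beta\alpha_i$. Also $\alpha_i\le2(u_i-u_{i-1})$, because $V_i\le x_i-u_{i-1}$. Hence $x_i'\ge u_{i-1}$, and it follows that
$$u_i'\ge u_i-2\beta\alpha_i\qquad(1\le i\le b), \tag{23}$$
where we set $\alpha_1=1/\beta$.

**The outer arguments of $M_i$.** We claim that
$$M_i'\ge M(u_{i-1},\tilde x_i,u_{i+1})-2\beta\alpha_{i-1}/\kappa-16\beta^2\alpha_i. \tag{24}$$
The term with $\alpha_{i-1}$ accounts for the first argument, by (23).

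For $i=b$, the new third argument is $\min(u,x_b')$. It can be replaced by $u$ without changing $M_b'$, because $u_{b-1}'\le x_b'$.

For $i<b$, (23) lowers the third argument by at most $4\beta(u_{i+1}-u_i)$. This can matter only if $u_{i-1}<u_i=x_i<u_{i+1}$ and the lowered value is below $\tilde x_i\le x_i+2\beta\alpha_i$. In that case $u_{i+1}-u_i\le4\beta\alpha_i$, which proves (24).

**The middle argument.** If $u_{i-1}=u_i$, replacing $x_i$ by $\tilde x_i$ does not lower $M_i$. Assume now that $u_{i-1}<u_i$.

In a regular step, (22) changes $x_i-u_{i-1}$ by a relative amount at most $2\beta$. By (21), the resulting change in $M_i$ is
$$\partial_xM\,\Big[V_i\big(a_i+O(\kappa\beta^2)+o(1)\big)+O(\Delta)(x_i-u_i)\Big],$$
where the derivative is taken at $(u_{i-1},x_i,u_{i+1})$. Formula (21) also gives $(x_i-u_i)\,\partial_xM\le1-u_{i-1}$. For small $\beta_0$ it gives $\partial_xM\ge1/2$ whenever $\alpha_i>0$.

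If $x_i\le K^{1/4}$, a hit on gap $i$ or a bad sample has probability $o(1)$. By (18), for small $\beta_0$, regular steps therefore contribute an expected gain of at least
$$\beta\varepsilon\alpha_i/16-C\Delta(1-u_{i-1}).$$

In an irregular step $u_{i+1}=u_i$. If $x_i>K^{1/4}$, then $x_i'\ge K^{1/4}/2$ by (4), and (21) bounds the loss by $\Delta(1-u_{i-1})$. Otherwise the step is a hit, which has probability at most $\Delta$ and loses at most $1-u_{i-1}$.

**Summation.** Combine these bounds with (24). In the expected change of $\Psi$, the coefficient of $2^i\alpha_i$ for $i\ge2$ is at most
$$-\beta\varepsilon/16+16\beta^2+4\beta/\kappa,$$
which is nonpositive for small $\beta_0$. The term with $\alpha_1$ is at most $1$. Also
$$\sum_{i=2}^b2^i(1-u_{i-1})\le4+2\Psi.$$
Setting $\Psi=0$ from the time of a bad sample or of $\tau_k$, we obtain
$$\mathbb E\Psi'\le(1+C\Delta)\Psi+2.$$
Hence $\mathbb E\Psi\le K^C$ throughout the trial. Since $\Psi\ge2^b(1-u)$, the probability that $u$ falls below $1/2$ is at most $T_1K^C2^{1-b}=o(1)$.

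The trial is therefore successful with probability at least $3/4-o(1)$. This proves Lemma 5 and completes the proof of Theorem 2. ∎
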